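\documentclass[a4paper]{article}

\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Graph}{\mathbb{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Sd}{\cS_{\diag}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\begin{document}

\title{Convergent Block-Diagonal Smoothers for\\ Symmetric Indefinite Tree-Coupled Systems}
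\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider stationary iterations for real symmetric matrices $\cS$
  whose blocks are coupled along a tree. Hansknecht, Heinzelreiter,
  Pearson, and Potschka proved that the block diagonal of $\cS$ is a
  convergent smoother if $\cS$ is positive definite. We extend their
  theorem to invertible matrices with any number $\nu$ of negative
  eigenvalues. As our main result, we show that a convergent
  block-diagonal smoother exists if and only if $\cS^{-1}$ has a non-zero
  diagonal block in each connected component, which holds whenever no
  diagonal block of $\cS$ is zero. In that case it suffices to correct the
  block diagonal of $\cS$ by a block-diagonal matrix of rank at most
  $2\nu$. For coupling graphs of treewidth $w$ and matrices whose
  principal minors are all non-zero, a correction of rank at most
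  $(w+1)\nu$ to a suitably damped smoother suffices. We prove that both
  bounds are attained, and that the condition on the minors cannot be
  omitted on any cycle.
\end{abstract}

\section{Introduction}

Saddle-point systems
\begin{equation}
  \label{eq:saddle}
  \begin{pmatrix}
    \mathcal{B} & \mathcal{C}^{T} \\
    \mathcal{C} & -\mathcal{D}
  \end{pmatrix}
  \begin{pmatrix} x \\ y \end{pmatrix}
  =
  \begin{pmatrix} h \\ f \end{pmatrix}
\end{equation}
occur throughout optimization and the numerical treatment of partial
differential equations (see~\cite{BGL} for a survey). If $\mathcal{B}$ is
invertible, their solution reduces to that of a system with the Schur
complement
$\cS = \mathcal{C}\mathcal{B}^{-1}\mathcal{C}^{T} + \mathcal{D}$.
Hansknecht, Heinzelreiter, Pearson, and Potschka~\cite{HHPP} studied the
\emph{tree-coupled} case. Here $\mathcal{B}$ and $\mathcal{D}$ are
block-diagonal, with one symmetric block $B_i$ for each vertex and one
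symmetric block $D_k$ for each arc of a directed tree $\mathbb{D}$. The
block row of $\mathcal{C}$ for the arc $a_k = (i,j)$ contains a matrix
$C_k^{+}$ in column $i$, a matrix $-C_k^{-}$ in column $j$, and zeros
elsewhere. When the variables of all arcs leaving the same vertex are
grouped into one \emph{vertex-based} block, the blocks of $\cS$ are again
coupled along a tree. Writing $\Sd$ for the block diagonal of $\cS$, the
multi-level methods of~\cite{HHPP} rest on the
implication~\cite[Theorem~4.1]{HHPP}
\begin{equation}
  \label{eq:source}
  \cS \text{ is positive definite}
  \quad\Longrightarrow\quad
  \rho(\Id - \Sd^{-1}\cS) < 1,
\end{equation}
which also follows from the classical theory of two-cyclic
matrices~\cite{Young}. The authors report that their methods, used as
preconditioners, perform well even when $\cS$ is only invertible, a case
not covered by~\eqref{eq:source}. They also name coupling graphs with
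cycles as a subject for future work.

Without definiteness, it is not clear that any block-diagonal matrix can
take the place of $\Sd$ in~\eqref{eq:source}. Fisher and
Fuller~\cite{FF} (see also Ballantine~\cite{Ballantine}) showed that a
real matrix with non-zero leading principal minors can be multiplied by a
real diagonal matrix so that all eigenvalues become positive. This yields
a convergent iteration, but it rescales every variable and does not return
$\Sd$ in the definite case. If all principal minors are non-zero, then a
complex diagonal factor can produce any spectrum, by a theorem of
Friedland~\cite{Friedland}. The condition of Fisher and Fuller is not
necessary, even after reordering~\cite{Belabbas}, and the
survey~\cite{Sun} lists the characterization of diagonally stabilizable
matrices as an open problem. Related results concern the simultaneous
stabilization of principal submatrices~\cite{LS} and the existence of a
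stable matrix with a given sign or sparsity
pattern~\cite{Belabbas,JMOD}. In matrix theory, acyclic matrices whose
inverse has a zero diagonal have been examined~\cite{AEF}, as has the
inertia of matrices with chordal inverses~\cite{JL}, small
treewidth~\cite{FHT}, or a block tree structure~\cite{Oscillation}.

In this paper we remove the assumption of definiteness
from~\eqref{eq:source}. Let $\cS$ be real, symmetric, and invertible with
$\nu$ negative eigenvalues, and let its blocks be coupled along a forest.
We first observe that if $\Sd$ is invertible, then at most $2\nu$
eigenvalues of $\Id - \Sd^{-1}\cS$ lie outside $(-1,1)$. Our main result,
Theorem~\ref{thm:main}, states that \emph{some} block-diagonal smoother
converges if and only if every connected component contains a vertex $i$
with $(\cS^{-1})_{i,i} \neq 0$. This condition is automatic if no diagonal
block of $\cS$ is zero. Whenever it holds, there is a real symmetric
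block-diagonal matrix $\cK$ with
\begin{equation*}
  \rank \cK \leq 2\nu
  \qquad\text{and}\qquad
  \rho\bigl(\Id - (\Sd + \cK)^{-1}\cS\bigr) < 1.
\end{equation*}
For $\nu = 0$ this is exactly~\eqref{eq:source}. In general, at most
$2\nu$ blocks of the smoother change, however large the tree and its
blocks may be. Under the same condition, complex block-diagonal smoothers
(without the rank bound) achieve an arbitrarily small spectral radius. In
particular, the theorem settles the stabilizability problem for symmetric
matrices on forests.

We then treat graphs of treewidth $w$, assuming that all principal minors
are non-zero, and obtain the bound $(w+1)\nu$ for a damped smoother
(Theorem~\ref{thm:treewidth}). Finally, we show that both rank bounds are
optimal (Theorem~\ref{thm:sharp}). The perturbation argument that we use
goes back to~\cite{Ballantine,FF}. Our contribution is to prove that the
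nested subspaces it requires exist, and that a positive definite one is
reached within $2\nu$, respectively $(w+1)\nu$, steps.

\subsection{Notation and Definitions}

From now on, $\cS \in \Real^{n \times n}$ is any symmetric invertible
matrix, partitioned into blocks $\cS_{i,j} \in \Real^{n_i \times n_j}$
with $n_i \geq 1$. We set $\cX \define \cS^{-1}$ and let
$\nu = \nu(\cS)$ be the number of negative eigenvalues of $\cS$.
Eigenvalues are counted with algebraic multiplicity. The \emph{graph}
$\Graph = \Graph(\cS)$ has the block indices as vertices, where
$i \neq j$ are adjacent iff $\cS_{i,j} \neq 0$. For sets $A, B$ of
vertices, $\cS_{A,B}$ is the corresponding submatrix. Both $\cS$ and $\cX$
are block-diagonal with respect to the connected components of $\Graph$.

A \emph{smoother} is an invertible, real or complex matrix $\cM$ which is
block-diagonal with blocks of orders $n_i$. It is \emph{convergent} if
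$\rho(\Id - \cM^{-1}\cS) < 1$.

A vector is \emph{local} at the vertex $v$ if all of its other blocks
vanish, in which case we identify it with an element of $\Real^{n_v}$. A
subspace is \emph{split} if it is spanned by local vectors. The orthogonal
complement of a split subspace is split. Every split subspace $W$ is the
range of a rectangular block-diagonal matrix $\cQ$ with orthonormal
columns. We call $\cQ^{T}\cS\cQ$ the \emph{compression} of $\cS$ to $W$,
discarding vertices at which no variables remain. Its graph is a subgraph
of $\Graph$. We say that $\cS$ is \emph{non-degenerate} or \emph{definite}
on a subspace if the restriction of the form $y^{T}\cS z$ is. The empty
matrix is positive definite and has determinant one.

A \emph{chain} is a sequence $\phi_1, \ldots, \phi_r$ of linearly
independent local vectors such that $\cS$ is non-degenerate on each of the
split subspaces
\begin{equation*}
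  W_k \define \{\phi_1, \ldots, \phi_k\}^{\perp}, \qquad k = 0, \ldots, r,
\end{equation*}
and positive definite on $W_r$.

Lastly, a \emph{tree decomposition} of $\Graph$ is a tree whose nodes are
sets of vertices, called \emph{bags}, such that every edge lies in a bag
and the bags containing any given vertex form a non-empty subtree. The
\emph{treewidth} is at most $w$ iff there is a tree decomposition with at
most $w+1$ vertices per bag. Forests are the graphs of treewidth at most
one.

\subsection{Assumptions}

Most of our results are obtained in the following setting:
\begin{ass}
  \label{ass:forest}
  The matrix $\cS$ is real, symmetric, and invertible, and $\Graph(\cS)$
  is a forest.
\end{ass}
The assumption holds for the Schur complement of a tree-coupled system,
with vertex-based blocks, as soon as $\mathcal{B}$ and the matrix
in~\eqref{eq:saddle} are invertible. We call $\cS$ \emph{admissible} if
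every component of $\Graph(\cS)$ contains a vertex $i$ with
$\cX_{i,i} \neq 0$.

\begin{lem}
  \label{lem:admissible}
  \begin{enumerate}
  \item
    If $\cS$ has a convergent smoother, then $\cS$ is admissible. This
    holds for any graph.
  \item
    Under Assumption~\ref{ass:forest}, suppose that each component
    contains a vertex $i$ of degree at most one with $\cS_{i,i} \neq 0$.
    Then $\cS$ is admissible. In particular, this is the case if no
    diagonal block of $\cS$ is zero.
  \end{enumerate}
\end{lem}
\begin{proof}
  \begin{enumerate}
  \item
    Let $\cM$ be convergent and let $C$ be a component. All eigenvalues of
    $\cM_{C,C}^{-1}\cS_{C,C}$ have positive real part, and so do those of
    its inverse $\cX_{C,C}\cM_{C,C}$. The trace
    $\sum_{i \in C} \tr(\cX_{i,i}\cM_{i,i})$ of the latter matrix is
    therefore non-zero.
  \item
    If $i$ is isolated, then $\cX_{i,i} = \cS_{i,i}^{-1} \neq 0$.
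    Otherwise, let $j$ be its neighbor and suppose that $\cX_{i,i}$ and
    $\cX_{j,j}$ both vanish. The $(i,j)$ block of $\cS\cX = \Id$ gives
    $\cS_{i,i}\cX_{i,j} = 0$, and the $(i,i)$ block of $\cX\cS = \Id$
    gives $\cX_{i,j}\cS_{j,i} = \Id$. Hence
    $\cS_{i,i} = \cS_{i,i}\cX_{i,j}\cS_{j,i} = 0$, a contradiction.
    \qedhere
  \end{enumerate}
\end{proof}

\section{The Unmodified Smoother}

We begin by determining what remains of~\eqref{eq:source} if the smoother
is left unchanged. Color the forest properly with two colors, and let
$\cZ$ be block-diagonal with blocks $\Id$ on one color class and $-\Id$ on
the other. As in the proof of~\eqref{eq:source} in~\cite{HHPP}, we have
\begin{equation}
  \label{eq:flip}
  \cZ\cS\cZ = 2\Sd - \cS.
\end{equation}
We combine this identity with a standard inertia count for symmetric
pencils (cf.~\cite{GLR}).

\begin{lem}
  \label{lem:outliers}
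  Let Assumption~\ref{ass:forest} hold and let $\Sd$ be invertible. Then
  at most $2\nu$ eigenvalues of $\cJ \define \Id - \Sd^{-1}\cS$ lie
  outside the real interval $(-1,1)$. If $\Sd$ is positive definite, then
  exactly $2\nu$ do, and they have modulus greater than one.
\end{lem}
\begin{proof}
  Consider the symmetric matrices
  $F(\lambda) \define \cS - (1-\lambda)\Sd = \Sd(\lambda\Id - \cJ)$ for
  $\lambda \in [-1,1]$. Both $F(-1) = -\cZ\cS\cZ$ and $F(1) = \cS$ are
  invertible, and they have $n - \nu$ and $\nu$ negative eigenvalues,
  respectively. The number of negative eigenvalues changes only when
  $\lambda$ passes an eigenvalue of $\cJ$, and then by at most
  $\dim\ker(\lambda\Id - \cJ)$. Thus at least $n - 2\nu$ eigenvalues of
  $\cJ$ lie in $(-1,1)$.

  If $\Sd$ is positive definite, then $\Sd^{-1}\cS$ has $\nu$ negative
  eigenvalues by Sylvester's law of inertia, so $\cJ$ has $\nu$
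  eigenvalues greater than $1$. Since $\cZ\cJ\cZ = -\cJ$, it also has
  $\nu$ eigenvalues less than $-1$.
\end{proof}

The two-level method of~\cite[Section~4.1]{HHPP} with one color class as
its coarse space has the iteration matrix
$\mathcal{E} \define \cJ(\Id - P(P^{T}\cS P)^{-1}P^{T}\cS)$, where $P$
injects the variables of that class.

\begin{cor}
  Let Assumption~\ref{ass:forest} hold and let $\Sd$ be invertible. Then
  at most $\nu$ eigenvalues of $\mathcal{E}$ lie outside $[0,1)$.
\end{cor}
\begin{proof}
  Ordering the $n_c$ coarse variables before the $n_f$ remaining ones, we
  find
  \begin{equation*}
    \cJ = \begin{pmatrix} 0 & J_1 \\ J_2 & 0 \end{pmatrix},
    \qquad
    \mathcal{E} = \begin{pmatrix} 0 & J_1 \\ 0 & J_2J_1 \end{pmatrix},
  \end{equation*}
  and
  $\det(\lambda\Id - \cJ) = \lambda^{n_c - n_f}\det(\lambda^2\Id - J_2J_1)$
  for $\lambda \neq 0$. Each eigenvalue $\mu \notin [0,1)$ of
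  $\mathcal{E}$ therefore yields two eigenvalues
  $\pm\sqrt{\mu} \notin (-1,1)$ of $\cJ$ with the same multiplicity.
\end{proof}

\section{A Corrected Smoother}

By Lemma~\ref{lem:outliers}, the unmodified iteration diverges whenever
$\Sd$ is positive definite and $\cS$ is not. We now construct a correction
that restores convergence. We first show that a chain of length $r$ yields
a correction of rank at most $r$, and then turn to the main task of
finding a short chain.

\subsection{Stabilization along a Chain}

The following lemma holds for any graph. It is a version of the induction
of~\cite{Ballantine,FF} that starts from a given smoother on $W_r$. Since
multiple eigenvalues may be present, we keep the spectrum real by means of
the classical notion of eigenvalues of definite type~\cite{GLR}.

\begin{lem}
  \label{lem:stabilize}
  Let $\phi_1, \ldots, \phi_r$ be a chain, and let $\cM_0$ be a real
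  symmetric matrix such that $2\cM_0 - \cS$ is positive definite on $W_r$.
  Then there are $\tau_1, \ldots, \tau_r \in \Real$ such that
  $\cM \define \cM_0 + \sum_{k=1}^{r} \tau_k\phi_k\phi_k^{T}$ is
  invertible and $\Id - \cM^{-1}\cS$ is diagonalizable with all
  eigenvalues in $(-1,1)$.
\end{lem}
\begin{proof}
  Call a pair $(S,M)$ of invertible real symmetric matrices \emph{stable}
  if $M^{-1}S$ is diagonalizable with eigenvalues in $(0,2)$ and $S$ is
  positive or negative definite on each eigenspace. This property is
  invariant under simultaneous congruence, so it makes sense for
  restrictions to a subspace. We choose $\tau_r, \ldots, \tau_1$ in this
  order such that $\cS$ and
  $\cM^{(k)} \define \cM_0 + \sum_{l > k} \tau_l\phi_l\phi_l^{T}$ form a
  stable pair on $W_k$. For $k = r$ this holds because $\cS$ and
  $2\cM_0 - \cS$ are positive definite on $W_r$. The case $k = 0$ proves
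  the lemma.

  Let $k \geq 1$ and let $(S,M)$ represent the stable pair in a basis of
  $W_k$. As $M$ is invertible, we can extend this basis to one of
  $W_{k-1}$ by a vector $z$ that is $\cM^{(k)}$-orthogonal to $W_k$ and
  satisfies $\phi_k^{T}z = 1$. In the extended basis, $\cS$ and
  $\cM^{(k-1)}$ are represented by
  \begin{equation*}
    \hat{S} = \begin{pmatrix} S & s \\ s^{T} & \sigma \end{pmatrix}
    \quad\text{and}\quad
    \begin{pmatrix} M & 0 \\ 0 & 1/\varepsilon \end{pmatrix},
    \qquad
    1/\varepsilon = z^{T}\cM^{(k)}z + \tau_k.
  \end{equation*}
  Here $\hat{S}$ is invertible, and any real $\varepsilon \neq 0$ can be
  obtained by the choice of $\tau_k$. Set
  $T(\varepsilon) \define \blkdiag(M^{-1}, \varepsilon)\,\hat{S}$.

  The matrix $T(0)$ has the eigenvalues and eigenspaces of $M^{-1}S$,
  together with the simple eigenvalue zero. The latter has the eigenvector
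  $e = (-s^{T}S^{-1}, 1)^{T}$, for which
  $e^{T}\hat{S}e = \det\hat{S} / \det S \neq 0$. Hence $T(0)$ is
  diagonalizable and $\hat{S}$ is definite on each of its eigenspaces.

  Choose disjoint small discs centered at the distinct eigenvalues of
  $T(0)$. For small $\varepsilon$, the spectral projections of
  $T(\varepsilon)$ for these discs are real and continuous in
  $\varepsilon$, so $\hat{S}$ remains definite on their ranges. Since
  $\hat{S}T(\varepsilon)$ is symmetric, $T(\varepsilon)$ is self-adjoint
  on each range with respect to the inner product given by $\hat{S}$ or
  $-\hat{S}$. It is therefore diagonalizable with real eigenvalues, and
  $\hat{S}$ is definite on every eigenspace. All eigenvalues but one stay
  in $(0,2)$. The remaining one is close to zero and has the sign of
  $\det T(\varepsilon) = \varepsilon\det\hat{S} / \det M$. We make it
  positive by choosing the sign of $\varepsilon$.
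\end{proof}

\subsection{Choice of Pivots}

A \emph{pivot} of $\cS$ is a local vector $\phi$ whose \emph{value}
$p \define \phi^{T}\cX\phi$ is non-zero. Let
$\cS^{\phi} = \cQ^{T}\cS\cQ$ be the compression to $\phi^{\perp}$, where
$\cQ$ has identity blocks at all vertices other than that of $\phi$. The
vector $\cX\phi$ lies outside $\phi^{\perp}$ and is $\cS$-orthogonal to
it. Thus the matrix $(\cQ, \cX\phi)$ transforms $\cS$ by congruence into
$\blkdiag(\cS^{\phi}, p)$. It follows that $\cS^{\phi}$ is invertible,
that
\begin{equation}
  \label{eq:pivot}
  \cQ(\cS^{\phi})^{-1}\cQ^{T}
  = \cX - \frac{\cX\phi\phi^{T}\cX}{p} \eqqcolon \cX^{\phi},
\end{equation}
and that $\nu(\cS^{\phi})$ equals $\nu(\cS) - 1$ if $p < 0$ and $\nu(\cS)$
if $p > 0$. We use two kinds of pivots:
\begin{enumerate}
\item
  A pivot is \emph{negative} if $p < 0$.
\item
  A pivot is \emph{preparatory} if $p > 0$ and some diagonal block of
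  $\cX^{\phi}$ is not positive semidefinite. By~\eqref{eq:pivot}, the
  latter means that $\cS^{\phi}$ has a negative pivot.
\end{enumerate}
The pivots of either kind at a vertex $v$ form an open subset of
$\Real^{n_v}$. To find one, we use that a negative eigenvalue of $\cX$ can
be detected within a single bag. When the relevant submatrices are
invertible, this follows from the inertia formula of Johnson and
Lundquist~\cite{JL}. We need it without that restriction.

\begin{lem}
  \label{lem:bags}
  Consider a tree decomposition of $\Graph(\cS)$. If $\cX_{B,B}$ is
  positive semidefinite for every bag $B$, then $\cS$ is positive
  definite.
\end{lem}
\begin{proof}
  We use induction on the number of bags, the case of one bag being clear.
  Let $B$ be a leaf of the decomposition with neighbor $B'$, and let
  $A \define B \setminus B'$. If $A$ is empty, we may delete $B$.
  Otherwise, the vertices of $A$ occur in no other bag, so all their
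  neighbors lie in $B$. Then $\cS\cX = \Id$ gives
  $\cS_{A,B}\cX_{B,B} = \Id_{A,B}$, and therefore
  $\cS_{A,A} = \cS_{A,B}\cX_{B,B}\cS_{B,A}$ is positive semidefinite. If
  $y^{T}\cS_{A,A}y = 0$, then $0 = \cX_{B,B}\cS_{B,A}y = \Id_{B,A}y$, so
  $y = 0$. Thus $\cS_{A,A}$ is positive definite.

  Eliminating $A$ changes only blocks whose two indices lie in
  $B \cap B'$. Hence the remaining bags form a tree decomposition for the
  Schur complement of $\cS_{A,A}$ in $\cS$. The inverse of this Schur
  complement is the principal submatrix of $\cX$ on the remaining
  vertices. By induction, the Schur complement is positive definite, and
  so is $\cS$.
\end{proof}

\begin{lem}
  \label{lem:exists}
  Under Assumption~\ref{ass:forest}, if $\cS$ is admissible and
  $\nu(\cS) > 0$, then $\cS$ has a negative or a preparatory pivot.
\end{lem}
\begin{proof}
  Suppose that it has neither. Then all $\cX_{i,i}$ are positive
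  semidefinite. Let $H \define \{ i \mid \cX_{i,i} = 0 \}$ and
  $v \notin H$. The pivots $\phi$ at $v$ are dense in $\Real^{n_v}$, have
  positive values, and make every $\cX^{\phi}_{k,k}$ positive
  semidefinite. By~\eqref{eq:pivot} and continuity,
  \begin{equation}
    \label{eq:cs}
    (\psi^{T}\cX_{k,v}\phi)^2
    \leq (\psi^{T}\cX_{k,k}\psi)(\phi^{T}\cX_{v,v}\phi)
  \end{equation}
  for all vertices $k$ and all $\psi \in \Real^{n_k}$,
  $\phi \in \Real^{n_v}$. For $k \in H$ we obtain $\cX_{k,v} = 0$. Thus
  $\cX$, and with it $\cS$, is block-diagonal with respect to $H$ and its
  complement. So $H$ is a union of components, and admissibility forces
  $H = \emptyset$. Now~\eqref{eq:cs} shows that $\cX_{B,B}$ is positive
  semidefinite whenever $|B| \leq 2$. Lemma~\ref{lem:bags} gives
  $\nu(\cS) = 0$, a contradiction.
\end{proof}

An arbitrary pivot may destroy admissibility, after which the construction
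could not be continued. The next lemma is the central step. It shows that
on a forest this can always be avoided without spending additional pivots.

\begin{lem}
  \label{lem:safe}
  Under Assumption~\ref{ass:forest}, let $\cS$ be admissible. If $\cS$ has
  a negative pivot, then it has a negative pivot $\phi$ for which
  $\cS^{\phi}$ is admissible. The same holds for preparatory pivots.
\end{lem}
\begin{proof}
  Fix one of the two kinds, and call a vertex \emph{active} if there is a
  pivot of this kind at it. We distinguish two cases.

  \emph{Case 1: Some active vertex $v$ has $n_v \geq 2$.}
  Let $C$ be the component of $v$. For $k \in C$ consider the
  matrix-valued polynomial
  \begin{equation*}
    P_k(\phi) \define (\phi^{T}\cX_{v,v}\phi)\,\cX_{k,k}
    - \cX_{k,v}\phi\phi^{T}\cX_{v,k},
    \qquad \phi \in \Real^{n_v},
  \end{equation*}
  which equals $p\,\cX^{\phi}_{k,k}$ if $\phi$ is a pivot of value $p$.
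  Suppose that all $P_k$ vanish identically. Evaluating $P_v$ at a pivot
  shows that $\cX_{v,v}$ has rank one, so its kernel contains some
  $\phi_0 \neq 0$. Then $P_k(\phi_0) = 0$ gives $\cX_{k,v}\phi_0 = 0$ for
  all $k \in C$. Hence $\cX\phi_0 = 0$, which is impossible. We may
  therefore fix $k \in C$ with $P_k \not\equiv 0$.

  For each neighbor $j$ of $v$, fix a non-zero row of $\cS_{j,v}$. The
  lines spanned by these rows, together with the zero set of $P_k$, form a
  nowhere dense subset of $\Real^{n_v}$. By openness, there is a pivot
  $\phi$ of the given kind outside this subset. None of the chosen rows
  vanishes on $\phi^{\perp}$, so $\Graph(\cS^{\phi}) = \Graph$. Moreover,
  $\cX^{\phi}_{k,k} \neq 0$, and the components other than $C$ are
  unaffected. Thus $\cS^{\phi}$ is admissible.

  \emph{Case 2: Every active vertex $v$ has $n_v = 1$.}
  Pivoting at an active vertex $v$ then simply deletes $v$. Call $(v,C)$ a
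  \emph{bad pair} if $v$ is active, $C$ is a component of $\Graph - v$,
  and all diagonal blocks of $(\cS_{C,C})^{-1}$ vanish. Since $\cS$ is
  admissible, such a set $C$ is not a component of $\Graph$, so it
  contains a neighbor of $v$. Suppose that the assertion fails. Then every
  active vertex is the first entry of a bad pair. Choose a bad pair
  $(v,C)$ with $|C|$ minimal. As $\Graph$ is a forest, $v$ has exactly one
  neighbor $u$ in $C$.

  Let $\phi$ be the unit coordinate vector at $v$, let $p$ be its value,
  and set $x \define \cX\phi$ and $\cY \define (\cS_{C,C})^{-1}$. Then
  $x_v = p$. The rows of $\cS x = \phi$ in $C$ and
  equation~\eqref{eq:pivot} give
  \begin{equation}
    \label{eq:branch}
    x_k = -p\,\cY_{k,u}\cS_{u,v}
    \quad\text{and}\quad
    \cX_{k,l} = \cY_{k,l} + \frac{x_k x_l^{T}}{p}
    \qquad \text{for } k, l \in C.
  \end{equation}
  From $\cY_{u,u} = 0$ we obtain $x_u = 0$. On the other hand, $\cY$ is
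  invertible and $\cS_{u,v} \neq 0$, so $x_j \neq 0$ for some $j \in C$,
  where necessarily $j \neq u$. By~\eqref{eq:branch},
  \begin{equation*}
    \cX_{u,u} = 0, \qquad
    \cX_{u,j} = \cY_{u,j}, \qquad
    \cX_{j,j} = x_j x_j^{T} / p.
  \end{equation*}
  Hence $\psi \define x_j$ is a pivot at $j$ whose value
  $q = \|x_j\|^4 / p$ has the same sign as $p$. The vector
  $g \define \cX_{u,j}\psi$ is non-zero, because
  $\cS_{v,u}\,g = (\cY_{j,u}\cS_{u,v})^{T}x_j = -\|x_j\|^2 / p$.
  Consequently,
  \begin{equation}
    \label{eq:revived}
    \cX^{\psi}_{u,u} = -gg^{T} / q \neq 0.
  \end{equation}
  If $p < 0$, then $\psi$ is negative. If $p > 0$,
  then~\eqref{eq:revived} shows that $\psi$ is preparatory. In both cases
  $j$ is active, so there is a bad pair $(j,C')$.

  By~\eqref{eq:revived}, we have $u \notin C'$. Since $u$ and $v$ are
  adjacent in $\Graph - j$, also $v \notin C'$. The set $C' \cup \{j\}$ is
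  therefore connected in $\Graph - v$, which implies
  $C' \subseteq C \setminus \{j\}$. This contradicts the minimality of
  $|C|$.
\end{proof}

\subsection{The Smoothing Property}

We can now prove our main result.

\begin{thm}
  \label{thm:main}
  Under Assumption~\ref{ass:forest}, the following statements are
  equivalent:
  \begin{enumerate}
  \item[(a)]
    Every component of $\Graph(\cS)$ contains a vertex $i$ with
    $(\cS^{-1})_{i,i} \neq 0$.
  \item[(b)]
    There is a convergent smoother, real or complex.
  \item[(c)]
    There is a real symmetric block-diagonal matrix $\cK$ with
    $\rank\cK \leq 2\nu(\cS)$ such that $\Sd + \cK$ is invertible and
    $\Id - (\Sd + \cK)^{-1}\cS$ is diagonalizable with all eigenvalues in
    $(-1,1)$.
  \item[(d)]
    For every $\delta > 0$ there is a complex smoother $\cM$ with
    $\rho(\Id - \cM^{-1}\cS) < \delta$.
  \end{enumerate}
  All four statements hold if no diagonal block of $\cS$ is zero.
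\end{thm}
\begin{proof}
  Each of (c) and (d) implies (b). Lemma~\ref{lem:admissible} shows that
  (b) implies (a), and that (a) holds if no diagonal block is zero. It
  remains to derive (c) and (d) from (a).

  We repeat the following step as long as the current matrix has a
  negative eigenvalue. If it has a negative pivot, we pass to the
  compression for the negative pivot given by Lemma~\ref{lem:safe}.
  Otherwise, it has a preparatory pivot by Lemma~\ref{lem:exists}, and we
  apply Lemma~\ref{lem:safe} twice, first to a preparatory and then to a
  negative pivot. All matrices obtained in this way are admissible and
  satisfy Assumption~\ref{ass:forest}. Each step removes one negative
  eigenvalue using at most two pivots. After $r \leq 2\nu$ pivots we
  therefore arrive at a positive definite matrix. Mapped back to
  $\Real^n$ by the block-diagonal matrices $\cQ$, the pivots are mutually
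  orthogonal local vectors $\phi_1, \ldots, \phi_r$. The $k$th matrix is
  the compression of $\cS$ to $W_k$, so these vectors form a chain.

  The split subspace $W_r$ is invariant under $\cZ$. By~\eqref{eq:flip},
  $2\Sd - \cS$ is thus positive definite on $W_r$.
  Lemma~\ref{lem:stabilize} with $\cM_0 = \Sd$ now gives (c), where
  $\cK = \sum_k \tau_k\phi_k\phi_k^{T}$ is block-diagonal because each
  $\phi_k$ is local.

  For (d), let $U$ be the orthogonal matrix whose columns are a local
  orthonormal basis of $W_r$, followed by the normalized vectors
  $\phi_r, \ldots, \phi_1$. All leading principal minors of
  $T \define U^{T}\cS U$ are non-zero. For
  $G = \diag(g_1, \ldots, g_n)$, the matrix $UGU^{T}$ is block-diagonal,
  and $UGU^{T}\cS$ is similar to $GT$. Up to sign, the coefficients of the
  characteristic polynomial of $GT$ are
  \begin{equation*}
    e_k(g) = \sum_{A \subseteq \{1, \ldots, n\},\, |A| = k}
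    \det(T_{A,A}) \prod_{l \in A} g_l,
    \qquad k = 1, \ldots, n.
  \end{equation*}
  The lexicographically leading monomial of $e_k$ is $g_1 \cdots g_k$.
  Distinct power products of $e_1, \ldots, e_n$ thus have distinct leading
  monomials, so the $e_k$ are algebraically independent. The image of
  $(e_1, \ldots, e_n) \colon \Complex^n \to \Complex^n$ is therefore
  Zariski dense. By Chevalley's theorem, a Zariski dense image of a
  polynomial map contains a non-empty Zariski open set, so it is dense in
  the usual topology. Hence the characteristic polynomial of $GT$ can be
  made arbitrarily close to $(\mu - 1)^n$. We choose $G$ such that all
  roots satisfy $|\mu - 1| < \min(\delta, 1)$. Then $G$ is invertible, and
  $\cM \define UG^{-1}U^{T}$ proves (d).
\end{proof}

If $\cS$ is positive definite, then (c) forces $\cK = 0$, and we
recover~\eqref{eq:source}. Applying the theorem to $-\cS$ shows that $\nu$
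may also be replaced by $n - \nu$. For matrices whose principal minors are
all non-zero, (d) already follows from Friedland's
theorem~\cite{Friedland}. For tree-coupled systems we obtain the
following:

\begin{cor}
  Let the matrix of the tree-coupled system~\eqref{eq:saddle} be
  invertible.
  \begin{enumerate}
  \item
    If $\mathcal{B}$ is invertible and no vertex-based diagonal block of
    the Schur complement is zero, then (c) and (d) hold for the Schur
    complement. They also hold for every super-node partition
    of~\cite[Section~4.3]{HHPP}, that is, after contracting arcs.
  \item
    If all $C_k^{\pm}$ are non-zero and $B_i \neq 0$ for some leaf $i$ of
    $\mathbb{D}$, then (c) and (d) hold for the matrix
    in~\eqref{eq:saddle} itself, with one block for each vertex and each
    arc. Neither $\mathcal{B}$ nor $\mathcal{D}$ needs to be invertible.
  \end{enumerate}
\end{cor}
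\begin{proof}
  In the first case, contracting arcs of a tree yields a tree, and merging
  blocks keeps the diagonal blocks non-zero. In the second case, the graph
  of the matrix is the tree obtained by subdividing every arc of
  $\mathbb{D}$, and Lemma~\ref{lem:admissible} applies to the leaf $i$.
\end{proof}

\subsection{Graphs with Cycles}

Lemmas~\ref{lem:stabilize} and~\ref{lem:bags} do not require a forest,
whereas Lemma~\ref{lem:safe} does. On general graphs we replace it by the
assumption that all principal minors of $\cS$, taken entrywise, are
non-zero. Among the symmetric matrices with prescribed zero off-diagonal
blocks, this excludes only a closed set of measure zero, as the identity
matrix satisfies the assumption.

\begin{thm}
  \label{thm:treewidth}
  Let $\cS$ be real and symmetric with all principal minors non-zero.
  Suppose that $\Graph(\cS)$ has treewidth at most $w$ and a proper
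  coloring with $\chi \geq 2$ colors. Then there is a real symmetric
  block-diagonal matrix $\cK$ with
  \begin{equation*}
    \rank\cK \leq (w+1)\,\nu(\cS)
  \end{equation*}
  such that $\cM \define \frac{\chi}{2}\Sd + \cK$ is invertible and
  $\Id - \cM^{-1}\cS$ is diagonalizable with all eigenvalues in $(-1,1)$.
  In particular, no damping is needed on bipartite graphs.
\end{thm}
\begin{proof}
  Fix a tree decomposition with at most $w+1$ vertices per bag. If
  $\nu > 0$, Lemma~\ref{lem:bags} yields a vector $\psi$ that is supported
  in one bag and, after scaling, satisfies $\psi^{T}\cX\psi = -2$. Adding
  $\psi\psi^{T}$ to $\cS$ reverses the sign of the determinant. By
  interlacing, it removes exactly one negative eigenvalue. The tree
  decomposition remains valid for the new matrix. Repeating this, we find
  $\psi_1, \ldots, \psi_{\nu}$, each supported in one bag, such that
  $\cS + \sum_l \psi_l\psi_l^{T}$ is positive definite.

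  Write each $\psi_l$ as a sum of at most $w+1$ local vectors, and select
  from all of these a basis $\phi_1, \ldots, \phi_r$ of their span. Then
  $r \leq (w+1)\nu$, and $\cS$ is positive definite on $W_r$. This
  property and linear independence persist if each $\phi_k$ is perturbed
  slightly within its own block.

  Let $\Phi_k \define (\phi_1, \ldots, \phi_k)$ and regard
  $\det(\Phi_k^{T}\cX\Phi_k)$ as a polynomial in these local vectors. At
  most $n_v$ of them belong to any vertex $v$, so we may substitute
  distinct coordinate vectors for them. The result is a principal minor of
  $\cX$, which by Jacobi's identity is a principal minor of $\cS$ divided
  by $\det\cS$. Hence none of the polynomials is zero, and after a small
  perturbation all $\Phi_k^{T}\cX\Phi_k$ are invertible. If $y \in W_k$ is
  $\cS$-orthogonal to $W_k$, then $y = \cX\Phi_k a$ for some $a$, and
  $\Phi_k^{T}y = 0$ forces $a = 0$. Thus $\phi_1, \ldots, \phi_r$ is a
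  chain.

  Finally, we use the standard coloring estimate. Write $0 \neq y \in W_r$
  as the sum of its parts $y^{1}, \ldots, y^{\chi}$ on the color classes.
  These parts lie in $W_r$, since $W_r$ is split, and
  $y^{T}\Sd y = \sum_{a} (y^{a})^{T}\cS y^{a}$. Therefore
  \begin{equation*}
    y^{T}(\chi\Sd - \cS)y
    = \sum_{a < b} (y^{a} - y^{b})^{T}\cS(y^{a} - y^{b}) > 0,
  \end{equation*}
  and Lemma~\ref{lem:stabilize} applies with $\cM_0 = \frac{\chi}{2}\Sd$.
\end{proof}

\section{Sharpness}

In this section we show that the rank bounds cannot be lowered and that
the assumptions cannot be dropped. Unless stated otherwise, all blocks
have order one, so smoothers are diagonal matrices. We write $\mathbf{1}$
for the vector of ones.

\subsection{Rank of the Correction}

A lower bound has to account for smoothers with arbitrarily large or small
entries. We handle these by a limit argument.

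\begin{lem}
  \label{lem:limit}
  Let $\cS^{(k)} \to T$, and let $G^{(k)}$ be complex diagonal matrices
  with $\rho(\Id - G^{(k)}\cS^{(k)}) \leq 1$ whose diagonal entries
  $g_v^{(k)}$ converge to limits $g_v \in \Complex \cup \{\infty\}$. If
  some $g_v$ is infinite, then $\det T_{A,A} = 0$ for
  $A \define \{ v \mid g_v \neq 0 \}$.
\end{lem}
\begin{proof}
  For fixed $\mu \in \Complex$ we have
  $|\det(\mu\Id + G^{(k)}\cS^{(k)})| \leq (|\mu| + 2)^n$. Divide row $v$
  by $g_v^{(k)}$ for every $v \in A$. The product of the divisors tends to
  infinity, so the resulting determinants tend to zero. The rows outside
  $A$ converge to the corresponding rows of $\mu\Id$. With
  $1/\infty \define 0$, we obtain
  \begin{equation*}
    \mu^{n - |A|}
    \det\bigl(\mu\diag(1/g_v)_{v \in A} + T_{A,A}\bigr) = 0
    \qquad\text{for all } \mu.
  \end{equation*}
  The second factor thus vanishes identically, and we set $\mu = 0$.
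\end{proof}

\begin{thm}
  \label{thm:sharp}
  Let $w, \nu \geq 1$ and $\omega > 0$. There is a non-empty open set of
  real symmetric matrices $\cS$ of order $2(w+1)\nu$, with positive
  diagonal, non-zero principal minors, and $\nu$ negative eigenvalues, for
  which every convergent smoother $\cM$, real or complex, satisfies
  \begin{equation*}
    \rank(\cM - \omega\Sd) \geq (w+1)\nu.
  \end{equation*}
  The set contains matrices whose graph is connected and has treewidth
  $w$. For $w = 1$, this graph can be taken to be a path.
\end{thm}
\begin{proof}
  Let $m \define w+1$, and for $\frac12 < t \leq 1$ consider
  \begin{equation*}
    T(t) \define
    \begin{pmatrix}
      \Id - t\mathbf{1}\mathbf{1}^{T} & \Id \\
      \Id & 2\Id
    \end{pmatrix}
    \in \Real^{2m \times 2m}.
  \end{equation*}
  Its graph is a clique on $m$ vertices, with a pendant vertex $v'$
  attached to each clique vertex $v$. Let a set $A$ consist of $a$
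  complete pairs $\{v,v'\}$, $b$ further clique vertices, and $c$ further
  pendant vertices. The matrix
  $\left(\begin{smallmatrix} 1 & 1 \\ 1 & 2 \end{smallmatrix}\right)$ has
  determinant $1$, and the first entry of its inverse is $2$. The
  determinant formula for rank-one updates therefore gives
  \begin{equation}
    \label{eq:minors}
    \det T(t)_{A,A} = 2^{c}\bigl(1 - t(2a + b)\bigr).
  \end{equation}
  For $\frac12 < t < 1$, all these minors are non-zero and the diagonal is
  positive. Furthermore, $T(t)$ is a rank-one modification of a positive
  definite matrix and has a negative determinant, so it has exactly one
  negative eigenvalue.

  We claim that for $t < 1$ sufficiently close to $1$, every complex
  diagonal $G$ with $\rho(\Id - GT(t)) \leq 1$ differs from
  $(\omega T(t)_{\diag})^{-1}$ in at least one entry of each pair
  $\{v,v'\}$. Otherwise, there are a sequence $t_k \uparrow 1$, such
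  matrices $G^{(k)}$, and a fixed pair with
  \begin{equation*}
    g_v^{(k)} = \frac{1}{\omega(1 - t_k)} \to \infty
    \qquad\text{and}\qquad
    g_{v'}^{(k)} = \frac{1}{2\omega}.
  \end{equation*}
  Along a subsequence, all entries converge in
  $\Complex \cup \{\infty\}$. Lemma~\ref{lem:limit} then yields a set $A$
  containing $v$ and $v'$ with $\det T(1)_{A,A} = 0$. This
  contradicts~\eqref{eq:minors}, as $a \geq 1$.

  Fix such a value of $t$, and let $T$ be the direct sum of $\nu$ copies
  of $T(t)$. Every diagonal $G$ with $\rho(\Id - GT) \leq 1$ differs from
  $(\omega T_{\diag})^{-1}$ in at least $m\nu$ entries. Now suppose that
  matrices $\cS^{(k)} \to T$ have convergent smoothers $\cM^{(k)}$ which
  differ from $\omega\cS^{(k)}_{\diag}$ in fewer than $m\nu$ positions.
  Along a subsequence, these positions are fixed and the entries of
  $G^{(k)} \define (\cM^{(k)})^{-1}$ converge in
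  $\Complex \cup \{\infty\}$. No principal minor of $T$ vanishes, so all
  limits are finite by Lemma~\ref{lem:limit}. The limit $G$ satisfies
  $\rho(\Id - GT) \leq 1$ and differs from $(\omega T_{\diag})^{-1}$ in
  fewer than $m\nu$ entries, a contradiction.

  Hence a small neighborhood of $T$ has the required properties. Within
  it, we may join consecutive copies by one small symmetric pair of
  entries between pendant vertices. This makes the graph connected and
  keeps the treewidth equal to $w$. For $w = 1$, the copies are paths,
  which we join end to end.
\end{proof}

Taking $\omega = 1$ and $w = 1$ shows that the bound $2\nu$ in
Theorem~\ref{thm:main} is optimal, and $\omega = \chi/2$ does the same for
Theorem~\ref{thm:treewidth}. The examples with $w = 1$ are Schur
complements of tree-coupled systems. Indeed, on a directed path with arcs
$a_k = (k,k+1)$, scalar blocks, and $C_k^{\pm} = 1$, we have
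$\cS_{k,k+1} = -B_{k+1}^{-1}$ and
$\cS_{k,k} = B_k^{-1} + B_{k+1}^{-1} + D_k$. Every symmetric tridiagonal
matrix with non-zero off-diagonal entries is of this form.

\subsection{Role of the Assumptions}

On a forest, a non-zero diagonal block at every vertex guarantees a
convergent smoother. This fails on every cycle, including the bipartite
ones, on which~\eqref{eq:source} still holds.

\begin{lem}
  For every $m \geq 3$ there is a symmetric invertible matrix $\cS$ with
  positive diagonal and $\nu(\cS) = 1$ whose graph is the cycle of length
  $m$ and which has no convergent smoother.
\end{lem}
\begin{proof}
  Let $E$ be the adjacency matrix of the cycle, with eigenvalues
  $\lambda_k = 2\cos(2\pi k/m)$ for $k = 0, \ldots, m-1$. For
  $\alpha \in (\lambda_1, 2)$, the matrix $\cS \define \alpha\Id - E$ is
  invertible and has one negative eigenvalue. Its inverse is circulant, so
  each of its diagonal entries equals
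  $d(\alpha) \define \frac1m\sum_k (\alpha - \lambda_k)^{-1}$. The
  function $d$ tends to $+\infty$ at the left end of the interval and to
  $-\infty$ at the right end, so it has a zero $\alpha$. We have
  $\alpha > \lambda_1 \geq 0$ if $m \geq 4$, and $\alpha = 1$ if $m = 3$.
  The resulting matrix is not admissible, and Lemma~\ref{lem:admissible}
  applies.
\end{proof}

In particular, the assumption on the minors cannot be omitted from
Theorem~\ref{thm:treewidth}. Nor can it be replaced by admissibility. The
adjacency matrix $\cS$ of a triangle has the inverse
$\frac12\mathbf{1}\mathbf{1}^{T} - \Id$ and is thus admissible, but
$\tr(\cM^{-1}\cS) = 0$ for every smoother $\cM$, which rules out
convergence.

Lastly, even on a connected tree, condition (a) of Theorem~\ref{thm:main}
cannot be replaced by $\Sd \neq 0$. With the block orders $1, 2, 1$, the
matrix
\begin{equation*}
  \cS =
  \left(\begin{array}{c|cc|c}
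    0 & 1 & 0 & 0 \\ \hline
    1 & 0 & 1 & 0 \\
    0 & 1 & 0 & 1 \\ \hline
    0 & 0 & 1 & 0
  \end{array}\right)
  \quad\text{with}\quad
  \cS^{-1} =
  \left(\begin{array}{c|cc|c}
    0 & 1 & 0 & -1 \\ \hline
    1 & 0 & 0 & 0 \\
    0 & 0 & 0 & 1 \\ \hline
    -1 & 0 & 1 & 0
  \end{array}\right)
\end{equation*}
has a non-zero diagonal block and is not admissible.

\section{Conclusion}

We extended the smoothing theorem of~\cite{HHPP} from positive definite to
invertible symmetric matrices on forests. The only obstruction to a
convergent block-diagonal smoother is a component on which all diagonal
blocks of the inverse vanish. In its absence, a block-diagonal correction
of rank two per negative eigenvalue suffices. For treewidth $w$ and
non-zero principal minors, rank $w+1$ per negative eigenvalue suffices
after damping. Both numbers are optimal.

These results concern the existence and the structure of smoothers.
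Like~\eqref{eq:source}, they give no uniform convergence rate for real
smoothers, and the eigenvalues of the iteration matrix that are added in
Lemma~\ref{lem:stabilize} may be very close to one. The choice of pivots
also uses entries of $\cS^{-1}$, and our proof of statement (d) is not
constructive. Questions for future work include inexpensive ways to find
the correction, the best rate attainable for a given rank, and the
convergence of complete multi-level cycles in the indefinite case.

\end{document}
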